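# Memorization inside the generalizing phase: a sharp data requirement for information restricted diffusion samplers

Claude

*Autonomous unpublished manuscript*

## Abstract

Can limiting what each pixel sees stop a diffusion model from copying its training set, at a cost in data that does not grow with dimension? Hunt, Kamb and Ganguli introduced Bayesian information restricted diffusion (BIRD) models, and argued that they generalize once the number $N$ of training images exceeds $e^{I}$, where $I$ is the information in one pixel's observation. We determine how far this criterion extends from denoisers to generated images. We construct distributions on $d$ pixels for which the local score model with centered $5\times5$ patches observes at most 13 bits per pixel, and has posterior entropy $\ln N-O(1)$ at every pixel, time and state. Its sampler nevertheless outputs a uniformly random training image, up to vanishing relative error, for $N$ as large as $d^{1/4-o(1)}$. For windows of arbitrary shape and the stochastic sampler, we locate the worst-case boundary. If no observation carries more than $J$ nats, it lies at $\ln N=J+\frac12\ln d$, up to $O(\ln\ln d)$. The upper bound follows from a volume inequality for the sampler's own trajectory, and depends only logarithmically on the final noise level. Information restriction therefore makes the data requirement polynomial in the dimension, but cannot in general make it independent of the dimension.

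## 1 Introduction and related work

A diffusion model with the exact empirical score returns a training image. Postponing this collapse takes an amount of data exponential in the dimension [2]. Local score (LS) models instead denoise each pixel from a small patch, and they predict many outputs of trained networks [3, 4].

Hunt, Kamb and Ganguli [1] proposed an information theoretic explanation. In a BIRD model, each pixel forms a posterior over the training set from a restricted observation. They find that this posterior has entropy $(\ln N-I)_+$, and identify $\ln N>I$ as a generalizing phase. In that phase the denoiser is close to its infinite-data limit, from which they infer that the sampler is too [1, App. D.1]. The resulting data requirement, $e^{I}$, does not involve the dimension. Other recent accounts also tie memorization to posterior concentration or poor local coverage [5, 6].

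The step from denoiser to sampler needs an argument, because a sampler combines the guesses of $d$ pixels. We ask how much data that step requires. Our contributions are:

(1) We show that the LS model with centered $5\times5$ patches can reproduce its training distribution while $I=O(1)$ and $N=d^{1/4-o(1)}$. With $2\times2$ patches this persists to $N=d^{1/2-o(1)}$. Both results hold for the deterministic and the stochastic sampler (Theorem 3.1).

(2) For each information budget $J\le\ln d$ of at least three bits, we construct a model that copies with $N=e^{J}d^{1/2-o(1)}$ images, already at noise level $\sigma=1$ (Theorem 4.1).

(3) We prove that this is optimal for the stochastic sampler, over all data distributions, window shapes and schedules (Theorem 4.2).

We know of no earlier example of a local model that copies while all of its posteriors are diffuse. The closest results come from data privacy. A diffuse posterior resembles $k$-anonymity [7], which is known to fail under composition [8]. The scale $\sqrt d$ governs private sampling from product distributions with bounded biases [9]. Those lower bounds concern what an outside analyst can infer. Here there is no analyst: the standard sampler, given i.i.d. data, outputs the training image itself. Privacy guarantees for clipped empirical denoisers appear in [10], where the loss concentrates at low noise. Our upper bound needs no clipping, and Lemma 4.3 controls the low-noise contribution. Bounding reconstruction through leave-one-out stability is standard [11].

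Our constructions borrow the prefix-tree search used for private heavy hitters [12], small-bias sets [13], and circuit masking [14, 15].

## 2 Overall framework

The training set $\mathcal D=(\varphi^1,\dots,\varphi^N)$ is drawn i.i.d. from a law $P_0$ on $\mathbb R^d$. We measure time by the signal-to-noise ratio $\tau=\sigma^{-2}$, and scale the noisy image as $y_\tau=\tau\varphi+B_\tau$, where $B$ is a Brownian motion. We write $Y_\tau=y_\tau/\tau$.

In a spatially local BIRD model, pixel $x$ observes $y$ on a window $\Omega_x\ni x$. Windows are chosen independently of $\mathcal D$, and may change at finitely many times. The posterior and the denoiser are

$$
w_{\mu,x}\propto\exp\sum_{u\in\Omega_x}\Big(y_u\varphi^\mu_u-\tfrac\tau2(\varphi^\mu_u)^2\Big),\qquad M_x=\sum_\mu w_{\mu,x}\,\varphi^\mu_x .
$$

Let $V_x=\sum_\mu w_{\mu,x}(\varphi^\mu_x-M_x)^2$ be the posterior variance. The usual stochastic and deterministic samplers become

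$$
\text{(SDE)}\quad dy=M\,d\tau+dB,\qquad\qquad \text{(ODE)}\quad \frac{d(y/\sqrt\tau)}{d\sqrt\tau}=M .
$$

The SDE starts at $y=0$, and the ODE at $y/\sqrt\tau=g\sim\mathcal N(0,\mathrm{Id})$. The generated image is $Y_\infty=\lim_{\tau\to\infty}Y_\tau$.

### 2.1 A strong form of the generalizing phase

Define the *worst-case surprise*

$$
J=\max\ \ln\frac1{P_0(\varphi_\Omega=p)},
$$

where the maximum is over all windows $\Omega$ in use and all patches $p$ that can occur. It bounds both the mutual information $I$ and the pointwise Bayesian surprise of [1].

Suppose there are $O(d)$ windows, $J\le\ln d$ and $N\gg e^J\ln d$. By the Chernoff bound, with high probability every patch appears $1+o(1)$ times as often as expected. Then, at every pixel, time and state $y$,

$$
\max_\mu w_{\mu,x}\le \frac{2e^J}{N},\qquad\text{so the posterior entropy is at least } \ln N-J-\ln2 . \tag{1}
$$

Moreover $M_x$ is uniformly within $o(1)\max|\varphi_x|$ of the infinite-data denoiser. All our examples lie in this regime.

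## 3 Local score models can memorize deep in the generalizing phase

**Theorem 3.1.** *Consider centered $5\times5$ patches with $\gamma=1/4$, or $2\times2$ patches (with $x$ at the lower right) with $\gamma=1/2$. There are constants $c,C>0$ and, for every large $n$, a law $P_0$ on $n\times n$ images, $d=n^2$, with the following properties.*

1. *Each pixel takes at most two values, and $J\le13\ln2$.*
2. *Two independent images are at squared distance at least $cd$, except with probability at most $d^{-4}$.*
3. *Let $\ln^Cd\le N\le d^\gamma/\ln^Cd$. With probability $1-o(1)$ over $\mathcal D$, the output of either sampler can be coupled with a uniform index $\mu$ so that $\|Y_\infty-\varphi^\mu\|^2=o(d)$ with probability $1-o(1)$.*
4. *For the infinite-data model, the same holds with a fresh image $\varphi\sim P_0$ in place of $\varphi^\mu$.*

By part 4 the model is a good generator when data are unlimited. By part 3 it behaves like the unrestricted empirical score model, although $N/e^I$ is polynomially large. In particular, two disjoint training sets produce unrelated images from the same noise.

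The proof is in Apps. A and B. The intuition is as follows. A pixel that is effectively alone in its patch acts as a coin, whose bias is its mean over the training set. One training image shifts this bias by about $1/N$, so about $N^2$ coins can detect it. A pixel that is a function of other pixels in its patch acts as a logic gate, because the sampler enforces that relation as the noise vanishes.

Each image in our example has a large body that encodes a random label, and a thin header of coins and gates. The gates recover one training label from the coins and write it into the body. Random masks keep the label from being visible in any one patch.

Centered patches add a difficulty: a gate also sees the gates it feeds, and they can hold it at a wrong value. We encrypt each gate with a random bit, placed so that a gate can decrypt its inputs but not its successors.

## 4 The memorization boundary for generated images

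To cover all notions of copying at once, fix any measurable relation "$y$ copies $\varphi$". Its *chance level* is

$$
\kappa=\sup_y P_0\{\varphi: y\text{ copies }\varphi\}.
$$

A sample that is independent of $\mathcal D$ copies some training image with probability at most $N\kappa$. In this section we use the SDE, stopped at a time $T\ge1$.

### 4.1 Fewer than $e^J\sqrt d$ images do not suffice

**Theorem 4.1.** *Let $d$ be large, and let $J\in[3\ln2,\ln d]$ be a multiple of $\ln2$. There are a law $P_0$ on $\{\pm1\}^d$ satisfying part 2 of Theorem 3.1, a window schedule with worst-case surprise $J$, and a copy relation with $\kappa\le d^{-4}$, such that the following holds. If*

$$
e^J\ln^Cd\le N\le e^J\sqrt d/\ln^Cd,
$$

*then with probability $1-o(1)$ there is an index $\mu$ such that, for all $T\ge1$, $y_T$ copies $\varphi^\mu$ and $\|M(T,y_T)-\varphi^\mu\|^2=o(d)$. Each pixel changes its window at most once.*

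The factor $e^J$ arises because the sampler first draws a key of about $J$ nats. Its coins then observe the key, and so consult only the $Ne^{-J}$ or so training images that share it (App. C).

### 4.2 Slightly more than $e^J\sqrt d$ images always suffice

**Theorem 4.2.** *Let $P_0$ be any law on $[-1,1]^d$, let $N\ge2$, and let the schedule use $W$ distinct windows. Put $\Lambda=d(6+\ln T)$. Let $\mathsf{Copy}$ be the event that $y_T$ copies some training image.*

*(a) If $N\ge16e^J\big(\sqrt{\Lambda\ln N}+\ln(WN)\big)$, then $\mathbb P(\mathsf{Copy})\le3N\kappa+2/N+e^{-d}$.*

*(b) With no assumption on $J$, the same bound holds for the event that $\mathsf{Copy}$ occurs and all posterior weights along the trajectory are at most*

$$
w_0=\max\Big\{\frac1{16\sqrt{dT\ln N}},\ \frac1{64\Lambda\ln N}\Big\}.
$$

Take $J$ as in Theorem 4.1, $W\le d^{O(1)}$ and $\ln T\le(\ln d)^{O(1)}$. The two theorems place the worst-case boundary for copying at

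$$
\boxed{\ \ln N=J+\tfrac12\ln d\pm O(\ln\ln d).\ }
$$

Part (b) also covers continuous data. At a fixed final noise level, it shows that posterior min-entropy $\frac12\ln d+O(\ln\ln N)$ rules out copying. Theorem 4.1 and (1) show that the constant $\frac12$ cannot be lowered.

A direct sensitivity bound would put $dT$ in place of $\Lambda$, which is useless at small noise. The improvement comes from the next lemma (App. D).

**Lemma 4.3.** *For every training set in $[-1,1]^d$, every window schedule, either sampler, and all $T\ge1$ and $s\ge0$,*

$$
\mathbb P\Big(\int_0^T\sum_xV_x\,d\tau>d(4+\ln T)+2s\Big)\le e^{-s}.
$$

The reason is that $\sum_xV_x$ is the divergence of the drift, so posterior uncertainty expands volume. A bounded drift can expand volume only polynomially in $T$. This holds even when the trajectory looks nothing like noised data.

## 5 Discussion

Our results do not contradict the entropy formula of [1]. They show that the formula does not by itself decide whether generated images are copies, and they identify the missing term, $\frac12\ln d$.

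There are three limitations. First, our distributions are engineered, and we make no claim that natural images behave this way. In the $5\times5$ example a few header pixels are polynomially brighter than the body, although their total energy is negligible. Second, Theorem 3.1 concerns the sampler run to zero noise, and we do not claim that its exponents are optimal. Third, Theorem 4.2 uses the noise in the SDE, and its analogue for the ODE is open.

Any dimension-free guarantee against copying must use more about the data than the information in each window.

# Appendices

## A A circuit that recovers a training label from coin flips

### A.1 Notation and background

"W.h.p." means with probability $1-o(1)$ as $d\to\infty$. We identify bits with signs, so that XOR is multiplication, and write $\chi_S(z)=\prod_{j\in S}z_j$. Let $N_0\le\sqrt d$ be a power of two. Set

$$
r=\lceil4\log_2d\rceil,\qquad \varepsilon=\frac1{r^2N_0},\qquad R=\text{the least perfect square}\ \ge4r/\varepsilon^2 .
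$$

A *label* is an element of $\{\pm1\}^r$. We use two facts about both samplers.

**(F1)** $Y_\tau$ equals $B_\tau/\tau$ (SDE) or $g/\sqrt\tau$ (ODE), plus an average of past values of $M$. The interval $[0,s]$ has weight $s/\tau$ or $\sqrt{s/\tau}$ in this average. Hence $\limsup|Y_x|\le\max_\mu|\varphi^\mu_x|$, and if $M_x$ converges then $Y_x$ has the same limit.

**(F2)** Suppose a set of pixels is the window of each of its members. Then the sampler is exact on that set: $y_\tau$ has the law of $\tau\varphi^\mu+B_\tau$ with $\mu$ uniform [16]. For the SDE this is an identity of processes [17]. Disjoint sets of this kind evolve independently.

### A.2 The circuit

For each $j\le r$, fix sets $S_{j,1},\dots,S_{j,R}\subseteq\{1,\dots,j-1\}$ such that

$$
\Big|\frac1R\sum_i\chi_{S_{j,i}}(v)\Big|\le\varepsilon\quad\text{for all }v\in\{\pm1\}^{j-1}\setminus\{\mathbf 1\}. \tag{2}
$$

Random sets work by Hoeffding's inequality, since $2^{r+1}e^{-2r}<1$.

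The inputs of the circuit are called *coins*. There are $rR$ *probes* $c_{j,i}$, and $r^2$ *tosses*, which are read as $r$-digit binary numbers $U_1,\dots,U_r\in[0,1)$. For a prefix $u$ of length $j-1$, define

$$
\hat G(u)=\frac1R\sum_i\chi_{S_{j,i}}(u)\,c_{j,i},\qquad \hat F(u,\pm)=\frac{\hat F(u)\pm\hat G(u)}2,\qquad \hat F(\emptyset)=1 .
$$

Call a prefix *heavy* if its value of $\hat F$ is at least $3/(4N_0)$. Let $\hat\pi(u)$ be

- $\hat F(u,+)/\hat F(u)$ if both extensions of $u$ are heavy;
- $1$ if only $(u,+)$ is heavy, and $0$ if only $(u,-)$ is;
- $1/2$ if neither is heavy.

The circuit starts from the empty prefix. At stage $j$ it appends $+$ if $U_j<\hat\pi(u)$, and $-$ otherwise.

**Lemma A.1.** *Let $\nu$ be the uniform law on labels, or the empirical law of at most $N_0$ labels. Suppose that the coins are independent, that $\mathbb Ec_{j,i}=\mathbb E_\nu[\chi_{S_{j,i}}(z)z_j]$, and that the tosses have means in $[-r^{-3},r^{-3}]$. Then the coins can be coupled with $z^*\sim\nu$ so that w.h.p. the circuit outputs $z^*$, even after an arbitrary set of at most $\varepsilon R/2$ probes is flipped.*

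**Proof.** Let $F(u)$ be the $\nu$-probability of the prefix $u$, and let $G(u)=F(u,+)-F(u,-)$. By (2), $|\mathbb E\hat G(u)-G(u)|\le\varepsilon$. By Hoeffding's inequality, w.h.p. $|\hat G-\mathbb E\hat G|\le\varepsilon$ for all prefixes. The flips add at most $\varepsilon$. So $|\hat G-G|\le3\varepsilon$, and by induction on the length, $|\hat F-F|\le3\varepsilon$.

In the empirical case, a prefix is therefore heavy exactly when $F>0$. In the uniform case, two siblings are both heavy or both not, because $N_0$ is a power of two. In either case

$$
\big|\hat\pi(u)-F(u,+)/F(u)\big|=O(\varepsilon N_0)=O(r^{-2})\quad\text{whenever }F(u)>0 .
$$

Couple the $U_j$ with independent uniform variables $U_j'$, so that all $|U_j-U_j'|\le2^{-r}$ with probability $1-O(1/r)$. Generate $z^*$ from the $U_j'$ using the true ratios. The two outputs agree unless some $U_j'$ falls within $O(r^{-2})$ of its ratio, which has probability $O(1/r)$. ∎

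The *data law* of the coins is defined as follows. Draw a uniform label $z$ and independent uniform tosses, and set $c_{j,i}=\chi_{S_{j,i}}(z)z_j$. By (2), only prefixes of $z$ are then heavy, so the circuit outputs $z$. Each single coin is uniform under this law.

### A.3 Masking

The sampler will produce coin values that never occur under the data law. The next lemma ensures that each gate still receives inputs that are common in the training set.

**Lemma A.2.** *Take a circuit on these coins with fan-in two, each of whose outputs is uniform under the data law. After adding independent uniform coins, and enlarging each gate by a constant factor, we obtain a circuit with the same outputs for all coin values, and with the following property under the data law. Every wire is uniform, and every gate has at most three inputs, which are jointly uniform.*

*Alternatively, the gates can be given fan-in two. Then every wire value has probability at least $1/4$, and every pair of input values at a gate has probability at least $1/8$.*

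**Proof.** Represent each original coin or gate value $v$ by shares $v'$ and $v''=v\oplus v'$, where $v'$ is a new coin. For a coin this takes one XOR.

For a gate, expand $v=f(a'\oplus a'',b'\oplus b'')$ as an XOR of at most nine terms. Each term is a constant, a share, or the AND of a share of $a$ with a share of $b$. Starting from $v'$, add the terms one at a time. Each partial sum is uniform and independent of the shares of $a$ and $b$. A share of $a$ and a share of $b$ are jointly uniform, since their masks are independent. Each output is recovered as $v'\oplus v''$, and these two shares are jointly uniform because $v$ is uniform.

For fan-in two, compute each AND on a separate wire. ∎

## B Proof of Theorem 3.1

Let $N_0$ be the least power of two above $d^\gamma/\ln^Cd$, where $C$ is large.

### B.1 Drawing the circuit in the plane

A *causal array* is a grid of nodes, each of which is blank, a coin, or a fixed function of its N, W and NW neighbors. These three neighbors of a coin must be blank.

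**Lemma B.1.** *The circuit is computed by a causal array of side $N_0\operatorname{poly}(r)$, whose outputs leave on the east side. No $3\times3$ window contains two coins. Every $3\times3$ pattern that arises from some coin values has probability at least $1/8$ under the data law.*

**Proof.** *Mesh.* Use a square mesh of side $r\sqrt R$, in which each site sends $O(r)$ bits east and south. Stage $j$ occupies the $j$th diagonal block of side $\sqrt R$, with one probe per site. The pair $(u,\hat F(u))$ enters at the block's northwest corner and is forwarded to all its sites. The sum defining $\hat G(u)$ is accumulated along the rows, and then down the last column. The southeast site holds $U_j$, extends $u$, and passes the result to the next block. Each site is a circuit of size $\operatorname{poly}(r)$. Apply Lemma A.2 with fan-in two, and let $s=\operatorname{poly}(r)$ bound the new size of a site.

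*Wiring.* Draw each site in a box of side $O(s)$. Put its gates and fan-outs on the diagonal in topological order, and give each wire its own column and row. All wires then run south or east. Place the box of site $(i,j)$ at a large constant multiple of $s(2i+j,\ i+2j)$. Every mesh edge now points strictly southeast, so it can be routed as a staircase of parallel wires.

*Crossings.* Suppose an eastward wire $a$ crosses a southward wire $b$. Take a new coin $a'$, carry $a'$ and $a\oplus a'$ across $b$ on two rows, and XOR them afterwards. This enlarges the drawing by a constant factor. Now every cell has at most two inputs, and each combination of their values has probability at least $1/8$.

*Nodes.* Replace each cell by $5\times5$ nodes, with wires along the middle row and column. The center holds the cell's coin, or else the XOR of its inputs. The node east of the center sees the center and the north input. The node south of the center sees the center and the west input. So each can compute any function of the inputs. A $3\times3$ window inside one cell is determined by that cell's coin or inputs. Any other $3\times3$ window sees at most one wire. ∎

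### B.2 The data distribution

We use a node grid of side $n$ for $2\times2$ patches, and of side $\lfloor n/2\rfloor$ for $5\times5$ patches. The coins follow the data law.

**Header.** Put the array of Lemma B.1 in the northwest corner, and extend its outputs $z_1,\dots,z_r$ to the east edge. East of the array, let every second column carry a running product southward, so that the $k$th such column accumulates $\chi_{T_k}(z)$. The sets $T_k$ are chosen below.

At a crossing, the node holds the product of its W and N neighbors. As above, its east neighbor recovers $z_j$, and its south neighbor computes the new running product. The columns end one row below the array, in $q=\Theta(n)$ *seed* nodes. The header has $o(n)$ rows.

**Body.** For $2\times2$ patches, copy each seed southward into a stripe of width two. For $5\times5$ patches, the first body row copies the seeds. In each later row, a node is the product of its NW and NE neighbors if neither is blank, and is blank otherwise. This fills a triangle with $\Theta(d)$ nodes.

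We choose the $T_k$ so that:

- **(B1)** distinct labels give bodies that differ in $\Omega(d)$ nodes;
- **(B2)** any four or fewer consecutive non-blank nodes in a row of the triangle are jointly uniform.

Independent uniform subsets of $\{1,\dots,r\}$ work. Indeed, the index sets along any row of the triangle are then independent and uniform too. So (B2) fails with probability at most $16d\,2^{-r}$. For (B1), fix $v\ne\mathbf 1$. In the seed row, and in each of the first $q/2$ rows of the triangle, at least a third of the parities equal $-1$ at $v$, except with probability $e^{-\Omega(n)}$. A union bound over $v$ and the rows gives (B1).

**Pixels.** A used pixel $x$ holds a sign times a fixed amplitude $a_x$. Unused pixels are $0$.

For $2\times2$ patches, the pixels are the nodes. We take $a_x^2\in[1,2]$, strictly decreasing in raster order.

For $5\times5$ patches, node $(i,j)$ has a *main* pixel at $(2i,2j)$ and a *side* pixel at $(2i+1,2j+1)$.

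- A coin uses only its side pixel, with amplitude $A=r^7N_0$.
- Any other non-blank header node has an independent uniform *pad* in its side pixel, and its value times the pad in its main pixel. The squared amplitude of the pad is $10^3,10^6,10^9$ or $10^{12}$, according to the parities of $i$ and $j$.
- A body node holds its value in its main pixel.

The squared amplitudes of main pixels strictly decrease in raster order. They lie in $[1,2]$ for the body, $[3,4]$ for the seeds, and $[7,8]$ for the rest of the header.

**Parts 1 and 2.** A patch has at most 13 used pixels, and is determined by a $3\times3$ window of nodes and its pads. If this window lies in the array of Lemma B.1, each possible patch has probability at least $2^{-3}2^{-9}$. Otherwise the patch is a linear function over $\mathbb F_2$ of the label and the pads, so it is uniform on at most $2^{13}$ values. This proves part 1. Part 2 follows from (B1), since two labels coincide with probability $2^{-r}\le d^{-4}$.

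### B.3 The sampler evaluates the circuit

Since $N\ge\ln^Cd$, w.h.p. every possible patch occurs in $\mathcal D$, and the sign of every coin has empirical mean in $[-r^{-3},r^{-3}]$. Fix such a training set. The arguments below apply equally to the infinite-data model.

Call coins and pads *sources*. Order the used pixels as follows: coins, then pads by decreasing amplitude, then the rest in raster order.

**Lemma B.2.** *Almost surely, $Y_x$ converges to $a_x$ or $-a_x$ at every source $x$.*

**Proof.** We induct along the order. The later pixels $u$ in $\Omega_x$ satisfy $S:=\sum a_u^2\le a_x^2/10$. Write $M_x=a_x\tanh\ell$.

The sources in $\Omega_x$ are jointly uniform. So a training patch that disagrees with the limit of an earlier source can be compared with one that agrees with all these limits and has the same value at $x$. By (F1), its log-likelihood is lower by at least $2\tau(a_x^2-S-o(1))$. Hence $\ell=\ell^\circ+o(1)$, where $\ell^\circ$ is computed from the agreeing patches only. We argue separately for each of the finitely many possible limits of the earlier sources.

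We have $\ell^\circ=a_xy_x+\psi$, where $\psi$ depends only on later pixels and $|\partial\psi/\partial y_u|\le a_u$. If $|\ell^\circ|$ stayed bounded, then $\int_0^TV_x\,d\tau$ would grow linearly in $T$. By Lemma 4.3, applied after rescaling the images, this has probability zero. So for any $K$ and $\tau_0$ there is a first time $\tau'\ge\tau_0$ with $|\ell^\circ|\ge K$, say $\ell^\circ\ge K$.

For large $K$ and $\tau_0$, with probability close to one, $M_x\ge0.9a_x$ at all later times when $\ell^\circ\ge K/2$. For the SDE, until $\ell^\circ$ drops to $K/2$,

$$
\ell^\circ(\tau)\ge K+(0.9a_x^2-S)(\tau-\tau')-\sum_{u\in\Omega_x}a_u|B_u(\tau)-B_u(\tau')| .
$$

With probability tending to one as $K\to\infty$, the last sum stays below $K/4+0.1a_x^2(\tau-\tau')$ forever. Then $\ell^\circ\to\infty$.

For the ODE, $dy/d\tau=(Y+M)/2$, and $\ell^\circ>0$ implies $a_xY_x\ge-S-o(1)$. Hence

$$
\frac{d\ell^\circ}{d\tau}\ge\frac{0.9a_x^2-S}2-S-o(1)\ge0.2a_x^2,
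$$

and again $\ell^\circ\to\infty$. Let $K,\tau_0\to\infty$ and apply (F1). ∎

Let $p$ be the image obtained by evaluating all the nodes from the limiting values of the sources.

**Lemma B.3.** *Almost surely, $Y_\infty=p$.*

**Proof.** Let $x$ be a used pixel that is not a source, and suppose that all earlier pixels converge to $p$. Let $p'$ be a training patch on $\Omega_x$ with $p'_x\ne p_x$. It suffices to find a training patch $p''$ that equals $p$ at $x$ and at all earlier pixels, such that

$$
\sum_{u\text{ earlier},\ p'_u\ne p''_u}a_u^2\;>\sum_{u\text{ not earlier},\ p'_u\ne p''_u}a_u^2 . \tag{3}
$$

Indeed, the two patches have equal norms, so their log-likelihoods differ by $\tau\langle Y,p''-p'\rangle$. By (F1) and (3) this tends to infinity. Thus every such $p'$ has vanishing posterior weight, so $M_x\to p_x$ and $Y_x\to p_x$.

In both $p$ and $p'$, the value at $x$ is the same function of earlier pixels in $\Omega_x$. So they differ at one of those pixels, and the left side of (3) exceeds $a_x^2$. We now choose $p''$.

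*$2\times2$ patches.* Take $p''=p$ on $\Omega_x$. This is a possible patch by Lemma B.1, or, outside the array, because every label is possible. The right side of (3) is $a_x^2$.

*$5\times5$ patches, header nodes other than seeds.* The patch contains the side pixels of just four nodes: the node of $x$ and its N, W and NW neighbors. On these four nodes $p$ is a possible pattern, as before. The main pixels of the other five nodes are unused, or are multiplied by pads outside the patch, so their signs can be prescribed freely. Take $p''=p'$ on the later ones. The right side of (3) is $a_x^2$.

*Seeds.* Do the same, except that $p''=p$ on the body node below $x$. The right side of (3) is at most $4+2$, and the left side is at least $7$.

*Body nodes.* The later pixels in the patch are the SW and SE nodes. By (B2), these are uniform and independent of each other and of the rest of the patch. Take $p''=p'$ on them. The right side of (3) is $a_x^2$. ∎

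### B.4 The coins have the right law

For each coin $x$, consider an *ideal coin* with window $\{x\}$, driven by the same noise. By (F2), the limiting signs of the ideal coins are independent, and their means are the empirical means. For $2\times2$ patches the coins are ideal, since the rest of their window is unused.

**Lemma B.4.** *For $5\times5$ patches, a coin and its ideal version have different limits with probability $O(r^2/A)$.*

**Proof.** Rescale images and time so that the coins have amplitude $1$. Then

$$
M_x=\tanh(h+y_x+e),\qquad |e|\le\sum_{u\in\Omega_x\setminus\{x\}}a_u|y_u|,
$$

where $\tanh h$ is the empirical mean and each $a_u=O(1/A)$.

Let $\tau_1=r^2$. Except with probability $e^{-\Omega(r^2)}$, all the noise terms $|B_u(\tau)|$ or $\sqrt\tau|g_u|$ in the patch stay below $(\tau_1+\tau)/20$. Then $|e|=O((\tau_1+\tau)/A)$. In particular, $|e|\le\beta=O(r^2/A)$ on $[0,\tau_1]$.

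By one-dimensional comparison, both the coin and its ideal version lie between the ideal solutions $y^-\le y^+$ with fields $h-\beta$ and $h+\beta$, up to time $\tau_1$. These are exact samplers of two-point laws. So their signs at $\tau_1$ differ with probability

$$
\mathbb P(y^+>0)-\mathbb P(y^->0)\le\beta,
$$

and both have modulus at least $\tau_1/2$ except with probability $e^{-\Omega(r^2)}$.

Suppose both are at least $\tau_1/2$; the other case is symmetric. After $\tau_1$, the drift is at least $0.9$ as long as $y_x\ge\tau/4$. For the SDE this gives

$$
y_x(\tau)\ge\frac{\tau_1}2+0.9(\tau-\tau_1)-\frac{3\tau_1+\tau}{20}\ge0.3\,\tau .
$$

For the ODE, $dY_x/d\tau=(M_x-Y_x)/(2\tau)$ keeps $Y_x\ge1/2$. So neither the coin nor its ideal version changes sign again. ∎

**Parts 3 and 4.** We have $r^2/A=\varepsilon/r^3$. By Markov's inequality, w.h.p. no toss and at most $\varepsilon R/2$ probes differ from their ideal versions. Apply Lemma A.1, with $\nu$ the empirical law of the training labels for part 3, and the uniform law for part 4. By Lemma B.3, w.h.p. $Y_\infty$ has exactly the body of a uniformly chosen training image, or of a fresh image respectively.

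It remains to bound the error in the header. It has $o(d)$ pixels, all of bounded amplitude except the coins in the $5\times5$ case. Those contribute at most $N_0^2\operatorname{poly}(r)A^2=N_0^4\operatorname{poly}(r)=o(d)$. ∎

## C Proof of Theorem 4.1

### C.1 The model

Write $J=(k+1)\ln2$, and let $N_0$ be the least power of two above $4\sqrt d/\ln^Cd$. Choose $q=20r$ nonempty sets $T_i$ such that distinct labels differ in at least $q/3$ of the parities $\chi_{T_i}$. Random sets work by Hoeffding's inequality.

Implement the circuit of App. A with balanced adder trees, let it output these parities, and apply the first form of Lemma A.2. The result has size $N_0^2\operatorname{poly}(r)$ and depth $D=\operatorname{poly}(r)$. Coins have level $0$, and the level of a gate is its depth. Set $\delta=1/(D+1)$ and $m=r^3/\delta^2$.

An image consists of blocks of equal pixels.

- Each non-output wire has a block of $m$ pixels. Let $m_c$ be the total size of the probe blocks.
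- Each of $k$ independent uniform *key* bits has a block of $m'=r^3m_c$ pixels.
- Each output has a block of $\lfloor d(1-1/r)/q\rfloor$ pixels.

For large $C$, the first two kinds use at most $d/r$ pixels. Leftover pixels are constant and observe only themselves. The other windows are as follows.

- A key or coin pixel observes its own block. A probe pixel also observes all the key blocks.
- A pixel $x$ of a gate at level $l$ observes $\{x\}$ before time $l\delta$. Afterwards it also observes the gate's input blocks.

The patch in every window is uniform on at most $2^{k+1}$ values, with equality for probes. So the worst-case surprise is $J$.

Say that $y$ copies $\varphi$ if its sum over each output block has the sign of $\varphi$ on that block. This determines the label, so $\kappa\le2^{-r}\le d^{-4}$. Images with distinct labels are at squared distance $\Omega(d)$.

W.h.p. every possible patch occurs in $\mathcal D$, every wire has empirical mean at most $\min(r^{-3},\delta/10)$ in modulus, and every key is shared by at most $2N/2^k\le N_0$ images. Fix such a training set.

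### C.2 The key selects a subset of the training set

Write $Z_b$ for the sum of $y$ over a block $b$, and $m_b$ for the size of the block. By (F2) the key blocks converge to signs $v_b$. W.h.p. they satisfy $v_bZ_b(\tau)\ge m'\tau/2$ for all $\tau\ge\tau_0:=1/(rm_c)$, since $m'\tau_0=r^2$.

Condition on such paths. Compare the probe blocks with ideal ones, which observe only themselves and use only the training images with the selected key. The drifts differ by at most $2$ per pixel before $\tau_0$. Afterwards they differ by at most $2Ne^{-m'\tau}$, because both values of each probe occur with the selected key. By Girsanov's theorem, the relative entropy between the two path laws is at most

$$
2m_c\tau_0+2m_cN^2\int_{\tau_0}^\infty e^{-2m'\tau}\,d\tau=o(1).
$$

By Pinsker's inequality and Lemma A.1, w.h.p. the circuit maps the limiting signs of the coins to the parities of a training label. Let $v_b$ be the value of wire $b$ in this evaluation.

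### C.3 The gates finish by time one

Put $\bar\tau=\max(1,\tau)$. We claim that w.h.p. every block $b$ of level $l$ satisfies

$$
v_bZ_b(\tau)\ge m_b\delta\bar\tau/2\qquad\text{for all }\tau\ge(l+1)\delta . \tag{4}
$$

A standard Brownian motion stays below $2r\bar\tau$ in modulus, except with probability $2e^{-2r^2}$. We may assume this for every pixel and every normalized block sum. For coins, (4) follows from (F2), the same tail bound, and App. C.2.

Now let $b$ be a gate, and assume (4) at lower levels. Until time $l\delta$, its pixels are independent exact samplers with means at most $\delta/10$ in modulus. So, except with probability $e^{-\Omega(r^2)}$,

$$
|Z_b(l\delta)|\le m_b\delta/10+r\sqrt{m_b}.
$$

After time $l\delta$, a training patch with the wrong value at $x\in b$ is also wrong on a whole input block. Its log-likelihood is below that of the correct patch by at least $m\delta\bar\tau-2|y_x|\ge r^3/2$. Hence

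$$
v_bM_x\ge1-2Ne^{-r^3/2}\ge0.9 . \tag{5}
$$

For $\tau\ge(l+1)\delta$ we have $\tau-l\delta\ge\delta\bar\tau$. Therefore

$$
v_bZ_b(\tau)\ge0.9\,m_b\delta\bar\tau-m_b\delta/10-5r\sqrt{m_b}\,\bar\tau\ge m_b\delta\bar\tau/2 .
$$

This proves (4). Since $(D+1)\delta=1$, applying (4) and (5) to the output blocks proves the theorem. ∎

## D Proofs of the upper bounds

### D.1 Proof of Lemma 4.3

Because $x\in\Omega_x$, we have $\partial M_x/\partial y_x=V_x$. Write $\mathcal V=\int_0^T\sum_xV_x\,d\tau$.

We use the following observation. Suppose a diffeomorphism $\Psi$ maps each lattice unit cube into a cube of side $L$. Then $|\det D\Psi|$ has integral at most $L^d$ over each unit cube. The suprema of the standard Gaussian density over these cubes sum to at most $2^d$. Hence, for a standard Gaussian $g$,

$$
\mathbb E\,|\det D\Psi(g)|\le(2L)^d. \tag{6}
$$

*ODE.* By Liouville's formula, the map $g\mapsto y_T/\sqrt T$ has Jacobian $e^{\mathcal V/2}$. It moves each coordinate by at most $\sqrt T$, so we may take $L=3\sqrt T$. Markov's inequality gives the claim, since $2\ln6<4$.

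*SDE.* The interval $[0,1]$ contributes at most $d$ to $\mathcal V$. Let $\mathcal V'$ be the rest. Condition on the Brownian increments after time $1$, which are independent of $y_1$. The map $y_1\mapsto y_T$ is then a diffeomorphism with Jacobian $e^{\mathcal V'}$. Up to a fixed translation it moves each coordinate by at most $T-1$, so we may take $L=2T$. By (6), the set

$$
E=\{y_1:\ \mathcal V'>d\ln(4T)+d+2s\}
$$

has standard Gaussian measure at most $e^{-d-2s}$.

Since $\|M\|^2\le d$, Girsanov's theorem shows that the density of $y_1$ with respect to the standard Gaussian has second moment at most $e^d$. By Cauchy–Schwarz, $\mathbb P(y_1\in E)\le e^{-s}$. Finally, $2+\ln4<4$. ∎

### D.2 Proof of Theorem 4.2

Let $M^{-\mu}$ be the denoiser with image $\mu$ removed, and put $b^\mu=M-M^{-\mu}$. Then

$$
b^\mu_x=\frac{w_{\mu,x}}{1-w_{\mu,x}}\,(\varphi^\mu_x-M_x). \tag{7}
$$

Set $\Delta^2=1/(16\ln N)$. Let $\mathsf S$ be the event that $\int_0^T\|b^\mu\|^2d\tau\le\Delta^2$ for every $\mu$. We first show that

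$$
\mathbb P(\mathsf{Copy}\cap\mathsf S)\le eN\kappa+1/N. \tag{8}
$$

Fix $\mathcal D$ and $\mu$, and let $Q_\mu$ be the path law with drift $M^{-\mu}$. Under the true law, the log-likelihood ratio with respect to $Q_\mu$ is

$$
\mathcal L=\int_0^Tb^\mu\cdot dB+\frac12\int_0^T\|b^\mu\|^2d\tau .
$$

The exponential martingale inequality gives

$$
\mathbb P(\mathcal L>1,\ \mathsf S)\le\exp\Big(-\frac{(1-\Delta^2/2)^2}{2\Delta^2}\Big)\le N^{-2}.
$$

Therefore

$$
\mathbb P(y_T\text{ copies }\varphi^\mu,\ \mathsf S)\le e\,Q_\mu(y_T\text{ copies }\varphi^\mu)+N^{-2}.
$$

The law $Q_\mu$ does not depend on $\varphi^\mu$, so the first term averages to at most $e\kappa$. Summing over $\mu$ proves (8).

By Lemma 4.3 with $s=d$, we have $\mathcal V\le\Lambda$ except with probability $e^{-d}$. It remains to deduce $\mathsf S$ in each part.

*(a)* Let $K=Ne^{-J}/2$, so that $K\ge8\sqrt{\Lambda\ln N}\ge2$. By the Chernoff bound, every possible patch has at least $K$ copies in $\mathcal D$, except with probability $We^J\exp(-Ne^{-J}/8)\le1/N$. Images with the same patch have the same weight and the same value at $x$. Hence

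$$
w_{\mu,x}\le1/K,\qquad V_x\ge Kw_{\mu,x}(\varphi^\mu_x-M_x)^2 .
$$

By (7), $(b^\mu_x)^2\le4V_x/K^2$. So $\int_0^T\|b^\mu\|^2d\tau\le4\Lambda/K^2\le\Delta^2$.

*(b)* Suppose all weights are at most $w_0$, and note that $w_0\le1/2$. By (7),

$$
(b^\mu_x)^2\le\min(16w_0^2,\ 4w_0V_x).
$$

So $\int_0^T\|b^\mu\|^2d\tau\le\min(16w_0^2dT,\ 4w_0\Lambda)\le\Delta^2$. ∎
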